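# The Sum Rule with a Parameter for Subdifferentials of Nonconvex Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

Thibault proved the subdifferential sum rule for two mappings from a topological vector space into an order complete vector lattice, one of which has a directionally lipschitzian behaviour. In the same spaces, and under a weaker qualification condition, we replace that behaviour by a strictly weaker property, called accessibility along a cone of directions. When the second mapping may depend on an additional variable, accessibility is also necessary for the inequality between subderivatives. It is then necessary for the subdifferential formula too, provided the first mapping has a subgradient and the cone is transversal to it. We also find the corresponding exact condition for mappings from a separable normed space into a normed space, and a geometric criterion for closed semialgebraic epigraphs.

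## INTRODUCTION

The inclusion

$$\partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x)\tag{1}$$

for the generalized gradients of Clarke [5] was carried beyond Lipschitz functions by Rockafellar [11, 12], who assumed $f$ to be directionally lipschitzian. Thibault [15, Proposition 3.9] obtained it for mappings with values in an order complete vector lattice by means of a cone $Q(f;\bar x)$, which he later studied for multifunctions [16]. His theorem holds in arbitrary topological vector spaces and does not require closed epigraphs. A calculus in such spaces, based on cones in general position, is developed by Kusraev and Kutateladze [9].

Much of the later progress relies on completeness and closedness. For lower semi-continuous real functions in finite dimension, Rockafellar [13] and Ward and Borwein [18] showed that a qualification condition alone is enough. In Banach spaces, Jourani and Thibault [8] extended this with the compactly epi-lipschitzian property of Borwein and Strojwas [4]. Related compactness conditions for multifunctions are treated in [10]. Bivas, Krastanov and Ribarska [1, 2] instead impose transversality conditions on a pair of closed sets in a Banach space.

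We ask what is really needed from $f$ when, as in [15], the spaces and the mapping $g$ are general. Compactness is not the answer. For mappings from $\mathbb R^3$ into $\mathbb R^{\mathbb N}$, formula (1) can fail under the qualification condition even though $f$ is continuous (Example 4.4).

The answer is a finite steering property. Starting near a point of the epigraph of $f$, one must be able to reach a point where $f$ has hardly increased. One is allowed a bounded number of steps, in directions tangent for $g$, and each step suffers a small relative error. Thibault's hypothesis corresponds to a single step, whose direction and length are fixed in advance.

Section 1 fixes the notation and Section 2 defines this property. The main results are Propositions 3.2 and 4.1. The first proves the sum rule for accessible mappings and contains [15, Proposition 3.9]. The second shows that no weaker hypothesis on $f$ gives the inequality between subderivatives for all $g$ having prescribed tangent directions and depending on an additional variable. The same holds for (1) when $\partial f(\bar x)\ne\varnothing$ and the prescribed directions are transversal to $f$. The hypotheses of [11, 15] are stable under adding a variable, and it is this form of the rule that yields chain rules.

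Section 5 solves the same problem when all spaces are normed and the domain of $f$ is separable. Section 6 deals with semialgebraic mappings, and Section 7 with composition. Our optimality statements concern hypotheses on $f$ alone. They do not supersede the results quoted above for closed epigraphs in Banach spaces, where more is assumed of $g$ and of the spaces.

## 1. TANGENT CONES AND SUBDIFFERENTIALS

We work in the setting of [15]. Topological vector spaces are real and Hausdorff, and $E$ is any such space. The space $F\neq\{0\}$ is an order complete vector lattice with a vector topology for which $F_+$ is closed. This topology is normal: zero has a basis of neighbourhoods $W=(W+F_+)\cap(W-F_+)$, which may be taken symmetric. We put $F^\bullet=F\cup\{+\infty\}$ and agree that $(+\infty)+(-\infty)=+\infty$. The *indicator* of a set is equal to $0\in F$ on the set and to $+\infty$ elsewhere.

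Let $M$ be a subset of a topological vector space and let $\bar m\in M$. A vector $d$ belongs to the tangent cone $T(M;\bar m)$ if, for each neighbourhood $O$ of zero, $m+s(d+O)$ meets $M$ for all $m\in M$ near $\bar m$ and all small $s>0$, uniformly in $m$. This cone is closed and convex [12].

**1.1. LEMMA.** *Let $\Delta\subset T(M;\bar m)$ be finite, and let $O$ and $\Omega$ be neighbourhoods of $0$ and $\bar m$. There are a neighbourhood $\Omega'$ of $\bar m$ and $\varepsilon>0$ such that $m+s(d+O)$ meets $M\cap\Omega$ for all $m\in M\cap\Omega'$, $d\in\Delta$ and $s\in[0,\varepsilon]$.*

*Proof.* Choose $\Omega'$, $\varepsilon$ and a neighbourhood $O'\subset O$ of zero with $\Omega'+[0,\varepsilon](\Delta+O')\subset\Omega$. Then shrink $\Omega'$ and $\varepsilon$ according to the definition of the tangent cone, applied to $O'$. ∎

Let $f:E\to F^\bullet$ be finite at $\bar x$. We omit the base point from the notation and write

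$$T(f)=T(\operatorname{epi}f;(\bar x,f(\bar x))),\qquad f^\uparrow(v)=\inf\{l\mid (v,l)\in T(f)\}.$$

The value $-\infty$ is allowed. By $\operatorname{dom}f^\uparrow$ we mean the projection of $T(f)$ on $E$. The subdifferential $\partial f$ consists of the continuous linear mappings $S:E\to F$ with $S\le f^\uparrow$.

Unless otherwise stated, $U,V$ denote neighbourhoods of zero in $E$ and $L$ denotes one in $F$. For $\Lambda\subset F$ put

$$\Sigma(\Lambda)=\{z\in E\mid f(z)\in\Lambda-F_+\}.$$

Thibault's cone $Q(f)\subset T(f)$ consists of the pairs $(v,l)$ with the following property: for each neighbourhood $\Lambda$ of $l$ there are $V$, a neighbourhood $\Omega$ of $(\bar x,f(\bar x))$ and $\varepsilon>0$ such that

$$x+t(v+V)\subset\Sigma(y+t\Lambda)\quad\text{for }(x,y)\in\Omega\cap\operatorname{epi}f,\ t\in\,]0,\varepsilon[.$$

One sets $f^\square(v)=\inf\{l\mid(v,l)\in Q(f)\}$.

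We shall use two conditions on a pair $f,g$ of mappings finite at $\bar x$.

**(H₁)** Given neighbourhoods $\Omega_1$ of $(\bar x,f(\bar x))$ and $\Omega_2$ of $(\bar x,g(\bar x))$, every $(x,y)\in\operatorname{epi}(f+g)$ close enough to $(\bar x,f(\bar x)+g(\bar x))$ admits a decomposition $y=y_1+y_2$ with $(x,y_1)\in\Omega_1\cap\operatorname{epi}f$ and $(x,y_2)\in\Omega_2\cap\operatorname{epi}g$.

**(H₂)** For all $V$ and $L$, the set
$$\{v-w\mid v\in E,\ w\in V,\ f^\uparrow(v)+g^\uparrow(w)\le l\text{ for some }l\in L\}$$
is a neighbourhood of zero.

*Remarks.* (1) Condition (H₁) is what the continuity hypotheses provide in the proof of [15, Lemma 3.6]. It holds if one of the mappings, say $f$, is continuous at $\bar x$ relative to $\operatorname{dom}f\cap\operatorname{dom}g$: take $y_1=f(x)$. In particular it holds when one mapping is an indicator.

It also holds if both mappings are lower semi-continuous at $\bar x$. For $f$ this means that, for each $L$, the finite values of $f$ near $\bar x$ lie in $f(\bar x)+L+F_+$. Indeed, $f(x)\le y-g(x)$ and normality then force $y_1=f(x)$ to tend to $f(\bar x)$.

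(2) Condition (H₂) is a qualification condition of the general position type [9]. It implies

$$\operatorname{dom}f^\uparrow-\operatorname{dom}g^\uparrow=E.\tag{2}$$

The converse holds if $\dim E<\infty$, as one sees by decomposing the vectors of a basis and their opposites. It also holds if $E$ and $F$ are Fréchet spaces. In that case the mapping $(v,k,w,l)\mapsto v-w$ from the closed convex cone $T(f)\times T(g)$ onto $E$ is open at zero, by Ursescu's theorem [17].

## 2. ACCESSIBLE MAPPINGS

From now on $C$ is a convex cone of $E$ containing zero. Given a nonempty finite set $D\subset E$, a neighbourhood $U$ and $t>0$, define for $X\subset E$

$$\Gamma_{D,U,t}(X)=\{z\in E\mid z+s(w+U)\subset X\text{ for some }w\in D,\ s\in[0,t]\}.$$

This set contains $X$. It grows with $X$ and $D$, and also when $U$ shrinks. The iterate $\Gamma^N_{D,U,t}(X)$ is the set of points from which $X$ can be reached in $N$ steps whatever errors occur, each step being chosen in view of the preceding errors.

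**2.1. DEFINITION.** The mapping $f$ is *accessible along $C$* at $\bar x$ if for every $L$ there exist an integer $N$, a nonempty finite set $D\subset C$, a neighbourhood $U$, a neighbourhood $\Omega$ of $(\bar x,f(\bar x))$ and $\varepsilon>0$ such that

$$x+tU\subset\Gamma^N_{D,U,t}\big(\Sigma(y+tL)\big)$$

for all $(x,y)\in\Omega\cap\operatorname{epi}f$ and $t\in\,]0,\varepsilon[$.

**2.2. PROPOSITION.** (i) *If $(\bar v,\bar l)\in Q(f)$ and $\bar v\in C$, then $f$ is accessible along $C$, with $N=1$.*

(ii) *Suppose that $\operatorname{epi}f$ is the union of the epigraphs of finitely many mappings $f_i$ with $f_i(\bar x)=f(\bar x)$. If each $f_i$ is accessible along $C$, so is $f$.*

*Proof.* (i) Choose $\lambda>0$ with $\lambda\bar l\in\operatorname{int}L$. Since $Q(f)$ is a cone, there are $V,\Omega,\varepsilon$ with $x+t(\lambda\bar v+V)\subset\Sigma(y+tL)$ for $(x,y)\in\Omega\cap\operatorname{epi}f$ and $t<\varepsilon$. Take $D=\{\lambda\bar v\}$, $U+U\subset V$ and $s=t$.

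(ii) Take the largest $N$, the union of the sets $D$, the intersections of the neighbourhoods, and the smallest $\varepsilon$. ∎

**2.3. EXAMPLE.** Let $\xi\ne0$ be a continuous linear form on $E$, let $e\in F_+\setminus\{0\}$, and put $f(x)=-|\xi(x)|^{1/2}e$ and $\bar x=0$. The epigraph of $f$ is the union of those of $f_\pm=-(\xi^\pm)^{1/2}e$, and $(w,0)\in Q(f_\pm)$ when $\pm\xi(w)>0$. So $f$ is accessible along every cone on which $\xi$ takes both signs.

Yet $Q(f)=\varnothing$. Suppose $(v,l)\in Q(f)$, and choose a circled $L$ with $e\notin L+L-F_+$. Apply the definition of $Q(f)$ with $\Lambda=l+L$, a direction $v'$ near $v$ with $\xi(v')\neq0$, and the points $x=-tv'$, $y=f(x)$. We obtain $\rho e\in l+L-F_+$ for all large $\rho$. Division by $\rho$ gives a contradiction.

**2.4. EXAMPLE.** No bound can be imposed on $N$. Put $K_0=\{0\}\subset\mathbb R$ and $K_{i+1}=K_i\cup Z_i$, where $Z_i$ is a locally finite subset of the open set $\mathbb R\setminus K_i$ such that

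$$\operatorname{dist}(x,Z_i)\le\operatorname{dist}(x,K_i)^2\quad\text{for all }x.$$

The sets $K_i$ are closed and countable. Fix $N\ge1$, let $f$ be the indicator of $X=(\mathbb R\setminus K_N)\cup\{0\}$, and take $\bar x=0$ and $C=\mathbb R_+$.

The points of $Z_i$ are isolated in $K_{i+1}$. Hence, for $D=\{1\}$ and $U=\,]-\frac12,\frac12[$, the set $\Gamma^k(X)$ contains $(\mathbb R\setminus K_{N-k})\cup\{0\}$. Thus $N$ steps suffice.

Now let $D$ and $U$ be arbitrary and $t$ small. For $z\in K_i$, $w\in D$ and $0<s\le t$, the set $z+s(w+U)$ meets $Z_i$. By induction $\Gamma^k(X)$ misses $K_{N-k}\setminus\{0\}$. Since $K_1\setminus\{0\}$ meets $tU$, $N-1$ steps do not suffice.

## 3. SUM OF TWO MAPPINGS

Accessibility is used only through the following property of the pair $f,g$.

**(M)** For all $V$ and $L$ there are $U_0$, neighbourhoods $\Omega_1$ of $(\bar x,f(\bar x))$ and $\Omega_2$ of $(\bar x,g(\bar x))$, and $\varepsilon>0$ as follows. Whenever
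$$(a,\alpha)\in\Omega_1\cap\operatorname{epi}f,\quad(b,\beta)\in\Omega_2\cap\operatorname{epi}g,\quad0<t<\varepsilon,\quad b\in a+tU_0,$$
some $z\in b+tV$ satisfies $f(z)\in\alpha+tL-F_+$ and $g(z)\in\beta+tL-F_+$.

**3.1. LEMMA.** *If $f$ is accessible along $\operatorname{dom}g^\uparrow$, then* (M) *holds.*

*Proof.* We may take $L$ circled. Let $N\geq1$, $D,U,\Omega_1,\varepsilon_1$ be given by Definition 2.1. For $w\in D$ choose $d_w=(w,l_w)\in T(g)$. Choose a circled neighbourhood $O\subset U\times F$ of zero such that the sum of $2N$ copies of $O$ lies in $V\times L$. Choose $\lambda\in\,]0,1]$ with $\lambda d_w\in O$ for all $w\in D$.

By Lemma 1.1, used $N$ times, there are neighbourhoods $\Omega^0=E\times F,\Omega^1,\dots,\Omega^N$ of $(\bar x,g(\bar x))$ and $\varepsilon\in\,]0,\varepsilon_1]$ such that

$$\big(m+s(d_w+O)\big)\cap\Omega^{i-1}\cap\operatorname{epi}g\neq\varnothing\tag{3}$$

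for $1\le i\le N$, $m\in\Omega^i\cap\operatorname{epi}g$, $w\in D$ and $s\in[0,\varepsilon]$. Put $U_0=\lambda U$ and $\Omega_2=\Omega^N$.

Let $a,\alpha,b,\beta,t$ be as in (M). Write $\Gamma=\Gamma_{D,U,\lambda t}$ and $\Sigma=\Sigma(\alpha+\lambda tL)$, so that $b\in\Gamma^N(\Sigma)$. Starting from $(b_N,\beta_N)=(b,\beta)$, we construct points

$$(b_i,\beta_i)\in\Omega^i\cap\operatorname{epi}g\quad\text{with}\quad b_i\in\Gamma^i(\Sigma).$$

Given such a point with $i\ge1$, take $w\in D$ and $s\in[0,\lambda t]$ with $b_i+s(w+U)\subset\Gamma^{i-1}(\Sigma)$. Relation (3) then supplies $(b_{i-1},\beta_{i-1})$.

Each increment lies in $t(O+O)$, so $(b_0,\beta_0)\in(b,\beta)+t(V\times L)$. As $b_0\in\Sigma$ and $g(b_0)\le\beta_0$, the point $z=b_0$ has the required properties. ∎

**3.2. PROPOSITION.** *Let $f,g:E\to F^\bullet$ be finite at $\bar x$ and satisfy* (H₁). *Suppose that $f$ is accessible along $\operatorname{dom}g^\uparrow$, or merely that* (M) *holds.*

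(i) *If $(v,k)\in T(f)$ and $(v,l)\in T(g)$, then $(v,k+l)\in T(f+g)$. Consequently*
$$(f+g)^\uparrow\le f^\uparrow+g^\uparrow\quad\text{on }E.$$

(ii) *If* (H₂) *also holds, then $\partial(f+g)\subset\partial f+\partial g$.*

*Proof.* (i) Fix $V$ and $L$, and take $U_0,\Omega_1,\Omega_2,\varepsilon$ from (M). Choose $U_1\subset V$ with $U_1-U_1\subset U_0$. By Lemma 1.1 and (H₁), for all $(x,y)\in\operatorname{epi}(f+g)$ in some neighbourhood of the base point and all $t$ in some interval $]0,\varepsilon'[\,\subset\,]0,\varepsilon[$, we can write $y=y_1+y_2$ and find

$$(a,\alpha)\in\big[(x,y_1)+t((v,k)+U_1\times L)\big]\cap\Omega_1\cap\operatorname{epi}f,$$
$$(b,\beta)\in\big[(x,y_2)+t((v,l)+U_1\times L)\big]\cap\Omega_2\cap\operatorname{epi}g.$$

Then $b\in a+tU_0$. Property (M) gives $z\in x+t(v+V+V)$ with

$$(f+g)(z)\in y+t(k+l+L+L+L+L)-F_+.$$

Since $V$ and $L$ are arbitrary, $(v,k+l)\in T(f+g)$. Taking infima gives the inequality.

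(ii) What remains is a classical sandwich argument. Let $A\in\partial(f+g)$ and consider the convex cone

$$K=\{(v-w,\ k+l-Aw)\mid(v,k)\in T(f),\ (w,l)\in T(g)\}.$$

By (2), $K$ projects onto $E$. By (i), $(0,m)\in K$ implies $m\ge0$. Hence $\{m\mid(u,m)\in K\}$ is bounded below by $-m'$ whenever $(-u,m')\in K$. Its infimum $P(u)$ therefore defines a sublinear mapping $P:E\to F$. The Hahn–Banach–Kantorovich theorem gives a linear mapping $S\le P$. Taking $(w,l)=0$, and then $(v,k)=0$, we get

$$S\le f^\uparrow,\qquad A-S\le g^\uparrow.$$

To see that $S$ is continuous, let $W=(W+F_+)\cap(W-F_+)$ be a symmetric neighbourhood of zero, and choose $V,L$ with $L-A(V)\subset W$. If $u=v-w$ belongs to the neighbourhood $U$ described in (H₂), then

$$Su=Sv+(A-S)w-Aw\in L-A(V)-F_+\subset W-F_+.$$

So $S(U\cap-U)\subset W$. Thus $S\in\partial f$ and $A-S\in\partial g$. ∎

*Remark.* This contains [15, Proposition 3.9]. If $f^\square(v)+g^\uparrow(v)\ne+\infty$ for some $v$, then $f$ is accessible along $\operatorname{dom}g^\uparrow$ by Proposition 2.2. Since $f^\uparrow\le f^\square$, assertion (i) of [15] follows.

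Suppose next that $f^\square$ and $g^\uparrow$ are finite at $\bar v$ and that one of them is continuous there. Then (H₂) holds. Indeed, for a small fixed $\lambda>0$, write each small $u$ as $(\lambda\bar v+u)-\lambda\bar v$ if $f^\square$ is continuous, and as $\lambda\bar v-(\lambda\bar v-u)$ if $g^\uparrow$ is. Conditions (T₁) and (T₂) of [15] are not needed, and Example 2.3 shows that $Q(f)$ may even be empty.

## 4. NECESSITY OF ACCESSIBILITY

For a topological vector space $G$, define $f_G$ on $E\times G$ by $f_G(x,h)=f(x)$, with base point $(\bar x,0)$. Then

$$T(f_G)=\{(v,h,l)\mid(v,l)\in T(f)\},$$

and $\partial f_G$ consists of the mappings $(v,h)\mapsto Sv$ with $S\in\partial f$.

Call $g:E\times G\to F^\bullet$ *$C$-admissible* if it is finite at $(\bar x,0)$, the pair $f_G,g$ satisfies (H₁), and the projection of $\operatorname{dom}g^\uparrow$ on $E$ contains $C$. Call $C$ *transversal* to $f$ if, for all $V$ and $L$,

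$$\{v-w\mid w\in C\cap V,\ f^\uparrow(v)\le l\text{ for some }l\in L\}$$

is a neighbourhood of zero. The cone $C=E$ is always transversal.

**4.1. PROPOSITION.** *Consider the following assertions.*

(a) *$f$ is accessible along $C$ at $\bar x$.*

(b) *$(f_G+g)^\uparrow\le f_G^\uparrow+g^\uparrow$ for every $G$ and every $C$-admissible $g$.*

(c) *$\partial(f_G+g)\subset\partial f_G+\partial g$ for every $G$ and every $C$-admissible $g$ such that $f_G,g$ satisfy* (H₂).

*Then* (a) *and* (b) *are equivalent and imply* (c). *If $\partial f\ne\varnothing$ and $C$ is transversal to $f$, all three are equivalent. To obtain* (a), *it is enough to test indicators of closed sets, with $G$ complete and locally convex.*

We first isolate the mechanism that makes the rule fail.

**4.2. LEMMA.** *Let $G=\mathbb R\times Y$, let $p$ be a continuous seminorm on $Y$, and let $g\ge0$ on $E\times G$ vanish on $E\times\mathbb R\times\{0\}$. Suppose there are $L$ and nets*
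$$(x_j,y_j)\to(\bar x,f(\bar x))\text{ in }\operatorname{epi}f,\qquad h_j\to0\text{ in }Y,\qquad0<t_j\to0,\qquad n_j\to\infty$$
*such that, with $\tau_j=t_j/n_j$:*

(α) *the values $\gamma_j=g(x_j,0,h_j)$ tend to zero in $F$, and $\mathbb R\gamma_j+L\subset L$ for large $j$;*

(β) *if $g(x,r,h)$ is finite and $p(h-h_j)\le t_j$, then $r\ge0$; if moreover $\tau_j\le r<3\tau_j$, then $x\notin\Sigma(y_j+t_jL)$;*

(γ) *$T(g)$ contains $((0,1,0),0)$ and all $((w,0,0),0)$ with $w\in C$.*

*Then the inequality in* (b) *fails. If $\partial f\ne\varnothing$, the inclusion in* (c) *fails. If $C$ is transversal to $f$, the pair $f_G,g$ satisfies* (H₂).

*Proof.* Let $((v,\rho,h),l)\in T(f_G+g)$. The epigraph of $f_G+g$ projects into $\operatorname{epi}f$, and it contains $((x,0,0),y)$ for each $(x,y)\in\operatorname{epi}f$. Therefore $(v,l)\in T(f)$.

We claim that $\rho=0$. Otherwise put $s_j=2\tau_j/|\rho|$, so that $s_j/t_j\to0$. Choose a neighbourhood $\Lambda$ of $l$ and $\delta>0$ with $[0,\delta]\Lambda\subset L$. Apply tangency at the points $((x_j,0,h_j),y_j+\gamma_j)$. For large $j$ we obtain $v',\rho',h',l'$ with $|\rho'-\rho|<|\rho|/2$, $p(h')\le p(h)+1$, $l'\in\Lambda$ and

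$$f(x_j+s_jv')+g(x_j+s_jv',\,s_j\rho',\,h_j+s_jh')\le y_j+\gamma_j+s_jl'.$$

For large $j$ we have $p(s_jh')\le t_j$, so (β) gives $\rho'\geq0$. Hence $\rho>0$ and $\tau_j<s_j\rho'<3\tau_j$. But the right-hand side lies in $y_j+t_jL$ for large $j$, and $g\ge0$. Thus $x_j+s_jv'\in\Sigma(y_j+t_jL)$, contrary to (β).

It follows that $(f_G+g)^\uparrow(0,1,0)=+\infty$, whereas $f_G^\uparrow$ and $g^\uparrow$ are $\le0$ at $(0,1,0)$.

If $S\in\partial f$ and $e\notin-F_+$, the mapping $(v,\rho,h)\mapsto Sv+\rho e$ belongs to $\partial(f_G+g)$. It does not belong to $\partial f_G+\partial g$, whose elements are $\le0$ at $(0,1,0)$.

The last assertion follows from $f_G^\uparrow(v,\rho,h)=f^\uparrow(v)$ and from $g^\uparrow(w,0,0)\le0$ for $w\in C$. ∎

*Proof of Proposition 4.1.* Assume (a) and let $g$ be $C$-admissible. In Definition 2.1, lift each element of $D$ to $\operatorname{dom}g^\uparrow$ and replace $U$ by $U\times G$. This shows that $f_G$ is accessible along $\operatorname{dom}g^\uparrow$. Proposition 3.2 gives (b) and (c).

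Now suppose that Definition 2.1 fails for some $L$. It suffices to construct a closed set whose indicator satisfies the hypotheses of Lemma 4.2.

*Step 1. Points from which the target cannot be reached.* Let $J$ be the set of quadruples $j=(n_j,D_j,U_j,\Omega_j)$, where $n_j\ge1$ is an integer, $D_j\subset C$ is finite and nonempty, $U_j$ is a circled neighbourhood of zero, and $\Omega_j$ is a neighbourhood of $(\bar x,f(\bar x))$. Direct $J$ by letting the first two entries increase and the last two decrease.

For each $j$ there are $(x_j,y_j)\in\Omega_j\cap\operatorname{epi}f$, $t_j\in\,]0,1/n_j[$ and $u_j\in U_j$ such that

$$x_j+\tau_ju_j\notin\Gamma_j^{n_j}(\Sigma_j),$$

where $\tau_j=t_j/n_j$, $\Sigma_j=\Sigma(y_j+t_jL)$ and $\Gamma_j=\Gamma_{D_j,U_j/n_j,t_j}$. The sets $Z_j^k=E\setminus\Gamma_j^k(\Sigma_j)$ are disjoint from $\Sigma_j$. For $k\ge1$ they satisfy

$$\big(z+s(w+U_j)\big)\cap Z_j^{k-1}\ne\varnothing\quad\text{for }z\in Z_j^k,\ w\in D_j,\ s\in[0,t_j].\tag{4}$$

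*Step 2. An almost invariant set.* Put $\kappa_j(r)=\max(\tau_j-r,0)$. Let $P_j$ be the set of triples $(x,r,k)\in E\times\mathbb R_+\times\{0,\dots,n_j\}$ such that

$$r\ge3\tau_j\quad\text{or}\quad x+\kappa_j(r)u_j\in Z_j^k.$$

It contains $(x_j,0,n_j)$. Let $(x,r,k)\in P_j$ with $k\ge1$, let $s>0$, and let $d=(0,1)$ or $d=(w,0)$ with $w\in D_j$. We claim that some $(x',r',k')\in P_j$ satisfies

$$k'\ge k-1,\qquad(x',r')\in(x,r)+s\big(d+U_j\times[0,3/n_j]\big).\tag{5}$$

For $d=(0,1)$ take $(x+(\kappa_j(r)-\kappa_j(r+s))u_j,\ r+s,\ k)$. For $d=(w,0)$ there are three cases.

- If $r\ge3\tau_j$, take $(x+sw,r,k)$.
- If $s>t_j$, take $(x+sw,r+3\tau_j,k)$.
- Otherwise apply (4) to $z=x+\kappa_j(r)u_j$. It gives $u\in U_j$ with $(x+s(w+u),r,k-1)\in P_j$.

*Step 3. The closed set.* Consider the complete locally convex space

$$Y=\mathbb R^{\mathbb N}\times\mathbb R^J\times\ell^\infty(J)\times\prod_{i\in J}\ell^\infty(P_i),$$

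where $\mathbb N=\{0,1,\dots\}$, and write its elements as $h=(h^1,h^2,h^3,h^4)$. Let $1_a$ denote the function equal to $1$ at $a$ and to $0$ elsewhere. For $\pi=(x,r,k)\in P_j$ put

$$\theta_j(\pi)=(1_k,\ \chi_j,\ 2t_j1_j,\ \eta).$$

Here $\chi_j(i)=0$ if $j\ge i$ and $\chi_j(i)=1$ otherwise. The $j$th component of $\eta$ is $1_\pi$, and its other components are zero. Set

$$B_0=\{(x,r,h)\mid h^3=0\},\qquad B=B_0\cup\{(x,r,\theta_j(x,r,k))\mid j\in J,\ (x,r,k)\in P_j\}.$$

The set $B$ is closed. Indeed, let a net in $B$ converge to a point outside $B_0$. Convergence of the third components to a nonzero limit forces the index $j$ to be eventually constant. Convergence in $\ell^\infty(P_j)$ then forces $\pi$ to be eventually constant.

*Step 4. The hypotheses of Lemma 4.2.* Let $g$ be the indicator of $B$, and put $p(h)=\|h^3\|$ and $h_j=\theta_j(x_j,0,n_j)$. Then $h_j\to0$ and $\gamma_j=0$, which gives (α). A point of $B$ with $p(h-h_j)\le t_j$ must come from $P_j$. Since $\kappa_j(r)=0$ for $r\ge\tau_j$, this gives (β).

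For (γ), fix $d=(0,1)$ or $d=(w,0)$ with $w\in C$, and a neighbourhood $V\times\,]-\delta,\delta[\,\times\Theta$ of zero. For some integer $m$ and some finite $J_0\subset J$, the set $\Theta$ contains the subspace

$$\Theta_0=\{h\mid h^1(k)=0\text{ for }k\le m,\ h^2=0,\ h^3=0,\ h^4(i)=0\text{ for }i\in J_0\}.$$

Choose $j_0$ with $U_{j_0}\subset V$, $3/n_{j_0}<\delta$ and $n_{j_0}>n_i$ for all $i\in J_0$. If $d=(w,0)$, require also $w\in D_{j_0}$. Consider the neighbourhood of $(\bar x,0,0)$ defined by

$$|h^2(j_0)|<1,\qquad|h^1(k)|<1\quad\text{for }k\le m+1.$$

A point of $B\setminus B_0$ in this neighbourhood comes from a triple $(x,r,k)\in P_j$ with $j\ge j_0$ and $k\ge m+2$. The move (5) changes $\theta_j$ by an element of $\Theta_0=s\Theta_0$. It therefore leads to a point of $B$ with an error in $s(V\times\,]-\delta,\delta[\,\times\Theta)$. The set $B_0$ is invariant under translation by $s(d,0)$. Hence $(d,0)$ is tangent to $B$, and (γ) follows because $\operatorname{epi}g=B\times F_+$. ∎

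*Remark.* For $C=\{0\}$ one has $\Gamma(X)=X$. So the inequality in (b) holds for all $G$ and all $g$ satisfying (H₁) exactly when $(0,0)\in Q(f)$.

For vector-valued mappings the range space can take over the role of the large space $Y$.

**4.3. PROPOSITION.** *Let $E$ be separable and metrizable, let $F=\mathbb R^{\mathbb N}$ with the product order and topology, and let $f$ be lower semi-continuous at $\bar x$. Then the implications between* (a), (b) *and* (c) *in Proposition 4.1 remain true when only $G=\mathbb R^2$ is allowed.*

*Proof.* Suppose that (a) fails for $L$. We may assume that $L$ restricts only finitely many coordinates. Carry out Steps 1 and 2 for $j=1,2,\dots$, with $n_j=(j+1)^2$, decreasing bases $(U_j)$ and $(\Omega_j)$, and increasing sets $D_j$ whose union is dense in $C$.

Put $g(x,r,0)=0$. Put $g(x,r,1/j)=1_k$ if there are integers $k$ with $(x,r,k)\in P_j$, taking the largest one. Put $g=+\infty$ elsewhere. Since $g\ge0$, it is lower semi-continuous at the base point, and (H₁) holds.

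Conditions (α) and (β) hold with $Y=\mathbb R$, $p=|\cdot|$ and $h_j=1/j$, because $\gamma_j=1_{n_j}$ and $t_j<1/j-1/(j+1)$.

For (γ), fix $m$ and let $((x,r,1/j),y)\in\operatorname{epi}g$ with $|y(i)|<1$ for $i\le m+1$. Then $y\ge0$ and $g(x,r,1/j)=1_k$ with $k\ge m+2$. After the move (5), the value of $g$ is $1_{k''}$ with $k''>m$. We have $1_{k''}\le y+s(1_{k''}/s)$, and the coordinates of $1_{k''}/s$ of index $\le m$ vanish. Points with last variable zero can be translated without error. This proves (γ) for $(0,1,0)$ and for $w\in\bigcup D_j$, hence for all $w\in C$, as $T(g)$ is closed. ∎

**4.4. EXAMPLE.** Let $E=\mathbb R$, $\bar x=0$ and $f(x)=|x|^{1/2}e$ with $e\in F_+\setminus\{0\}$. Then $0\in\partial f$. If $L$ is circled and $e\notin L-F_+$, then $\Sigma(tL)\subset[-t^2,t^2]$. Moreover $\Gamma_{D,U,t}([-\delta,\delta])\subset[-c\delta,c\delta]$, with $c$ depending only on $D$ and $U$. Since $[-c^Nt^2,c^Nt^2]$ does not contain $tU$ for small $t$, the mapping $f$ is not accessible along $\mathbb R$.

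For $F=\mathbb R^{\mathbb N}$, Proposition 4.3 therefore gives a pair of mappings on $\mathbb R^3$ which satisfies (H₁) and (H₂) and violates (1), although the first mapping is continuous.

## 5. NORMED SPACES

In normed spaces the total length of the steps matters, and their number does not. Given $D$, $U$ and $X\subset E$, let $W_{D,U}(X)$ be the smallest set $W\subset E\times\mathbb R_+$ that contains $X\times\mathbb R_+$ and obeys the rule

$$w\in D,\quad0\le s\le b,\quad(z+s(w+U))\times\{b-s\}\subset W\quad\Longrightarrow\quad(z,b)\in W.\tag{6}$$

If $(z,b)\in W_{D,U}(X)$, then $(z,b')\in W_{D,U}(X)$ for all $b'\ge b$. Indeed, the pairs with this property form a set that contains $X\times\mathbb R_+$ and obeys (6).

**5.1. DEFINITION.** The mapping $f$ is *weakly accessible along $C$* if it satisfies Definition 2.1 with the displayed inclusion replaced by

$$(x+tU)\times\{t\}\subset W_{D,U}\big(\Sigma(y+tL)\big).$$

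**5.2. PROPOSITION.** *Let $E$ and $F$ be normed, not necessarily complete.*

(i) *If $f$ is weakly accessible along $\operatorname{dom}g^\uparrow$, then* (M) *holds. So Proposition 3.2 is valid with weak accessibility.*

(ii) *If $E$ is separable, the implications of Proposition 4.1 hold with weak accessibility in* (a) *and normed spaces $G$ in* (b) *and* (c). *To obtain* (a), *it is enough to test indicators of subsets of $E\times\mathbb R^2$, not necessarily closed.*

*Proof.* (i) Give $E\times F$ the maximum norm, and let $V$ and $L$ be balls of radius $\eta$. Take $D,U,\Omega_1$ from Definition 5.1, and choose $d_w=(w,l_w)\in T(g)$ for $w\in D$. Put $\mu=1+\max\|d_w\|$. Apply Lemma 1.1 to $\operatorname{epi}g$, these vectors, and a ball $O\subset U\times F$ of radius at most one. We obtain $\Omega'$ and $\varepsilon'$.

For $X\subset E$, consider the pairs $(z,b)$ with the following property: if $b\le\varepsilon'$, if $(z,\beta)\in\operatorname{epi}g$, and if the closed ball of radius $\mu b$ about $(z,\beta)$ lies in $\Omega'$, then this ball meets $(X\times F)\cap\operatorname{epi}g$.

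These pairs include $X\times\mathbb R_+$. They also obey (6). Indeed, Lemma 1.1 gives a point of $\operatorname{epi}g$ in $(z,\beta)+s(d_w+O)$, and the ball of radius $\mu(b-s)$ about it lies in the original ball. So every element of $W_{D,U}(X)$ has the property.

Choose $\lambda\in\,]0,1]$ with $\lambda\mu<\eta$, and use the property with length $\lambda t$ and $X=\Sigma(\alpha+\lambda tL)$. This gives (M) with $U_0=\lambda U$, for $\Omega_2$ and $\varepsilon$ small enough.

(ii) Weak accessibility passes to $f_G$ by lifting $D$ and replacing $U$ by $U\times G$, because rule (6) lifts in the same way. Sufficiency thus follows from (i).

Suppose that Definition 5.1 fails for $L$. Take $n_j,D_j,\Omega_j$ as in Proposition 4.3, and let $U_j$ be the ball of radius $1/j$. As in Step 1, we obtain $x_j,y_j,t_j,u_j$ with

$$(x_j+\tau_ju_j,\ t_j)\notin W_j:=W_{D_j,U_j/n_j}(\Sigma_j).$$

Let $P_j$ consist of the pairs $(x,r)$ with $r\ge3\tau_j$, together with those for which

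$$0\le r<3\tau_j\quad\text{and}\quad(x+\kappa_j(r)u_j,\ t_j-n_jr/3)\notin W_j.$$

Let $g$ be the indicator of $(E\times\mathbb R\times\{0\})\cup\bigcup_j(P_j\times\{1/j\})$. Conditions (α) and (β) of Lemma 4.2 hold with $h_j=1/j$.

For (γ), let $(x,r)\in P_j$ and $s>0$. The move of Step 2 in the direction $(0,1)$ stays in $P_j$, by the monotonicity noted after (6). For the direction $(w,0)$ with $w\in D_j$, put $r'=r+3s/n_j$.

- If $r'\ge3\tau_j$, then $(x+sw,r')\in P_j$.
- Otherwise $s<t_j-n_jr/3$, and (6) gives $u\in U_j$ with
$$\big(x+s(w+u)+(\kappa_j(r)-\kappa_j(r'))u_j,\ r'\big)\in P_j.$$

All errors are at most a constant times $s/j$. As $T(g)$ is closed, (γ) follows. ∎

We record a consequence that contrasts with Example 4.4. Its proof is the classical Lyusternik–Graves iteration, stopped after finitely many steps.

**5.3. COROLLARY.** *Let $E$ be finite dimensional, $F$ normed, and $f$ finite and continuous near $\bar x$. Then* (1) *holds for every $g$ that is finite at $\bar x$ and satisfies* (2).

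*Proof.* Conditions (H₁) and (H₂) hold, so it suffices to prove weak accessibility along $\operatorname{dom}g^\uparrow$. Choose finitely many $(v_i,k_i)\in T(f)$ and $w_i\in\operatorname{dom}g^\uparrow$ such that every unit vector is within $1/4$ of some $v_i-w_i$. Put $D=\{w_i\}$ and $\mu=1+\max\|(v_i,k_i)\|$. Let $L$ contain the closed ball of radius $2\eta$, and let $U$ be the ball of radius $c=\min(1/8,\eta/(2\mu))$.

Take $(x,y)\in\operatorname{epi}f$ near the base point and $t$ small. Let $K$ be the closed ball of radius $\eta t$ about $(x,y)$. By uniform continuity there is $\delta>0$ such that $z\in\Sigma(y+tL)$ whenever $\|z-a\|\le\delta$ for some $(a,\alpha)\in K\cap\operatorname{epi}f$.

We show by induction on $m$ that $(z,b)\in W_{D,U}(\Sigma(y+tL))$ whenever some $(a,\alpha)\in\operatorname{epi}f$ satisfies

$$s:=\|z-a\|\le\min(2^m\delta,\ ct,\ b/2)$$

and the closed ball of radius $2\mu s$ about $(a,\alpha)$ lies in $K$. This is clear if $m=0$ or $s=0$.

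Otherwise choose $i$ with $\|(z-a)/s-(v_i-w_i)\|\le1/4$. Lemma 1.1 gives $(a',\alpha')\in\operatorname{epi}f$ within $s/8$ of $(a,\alpha)+s(v_i,k_i)$. Every $z'\in z+s(w_i+U)$ satisfies $\|z'-a'\|\le s/2$. So the induction hypothesis applies to $(z',b-s)$ and $(a',\alpha')$, and (6) completes the step.

Taking $(a,\alpha)=(x,y)$ and $b=t$ finishes the proof. ∎

## 6. SEMIALGEBRAIC MAPPINGS

In this section $E=\mathbb R^n$, $F=\mathbb R^m$ has its usual order, and $X=\operatorname{epi}f$ is closed and semialgebraic. Put $\bar a=(\bar x,f(\bar x))$. Borrowing a term from Jerison and Kenig [7], we say that $X$ satisfies the *corkscrew condition* at $\bar a$ if there are $c,\varepsilon>0$ such that $X\cap B(a,t)$ contains a ball of radius $ct$ for all $a\in X\cap B(\bar a,\varepsilon)$ and $t\in\,]0,\varepsilon[$.

By [15, Corollary 3.4], $Q(f)\neq\varnothing$ means here that one fixed truncated open cone can be placed inside $X$ at every point of $X$ near $\bar a$. The corkscrew condition lets the direction depend on both the point and the scale.

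**6.1. PROPOSITION.** *The following are equivalent.*

(i) *$f$ is accessible along every $C$ with $\operatorname{dom}f^\uparrow-C=E$.*

(ii) *$f$ is accessible along $E$.*

(iii) *$X$ satisfies the corkscrew condition at $\bar a$.*

*They imply $\partial(f_G+g)\subset\partial f_G+\partial g$ for all $G$ and $g$ such that $f_G,g$ satisfy* (H₁) *and* (H₂). *The converse holds if $\partial f\neq\varnothing$.*

We use standard properties of semialgebraic sets [6] and two further facts.

- A closed set has a unit limiting normal at each boundary point. A limit of limiting normals at points tending to $\bar a$ is nonpositive on the tangent cone at $\bar a$ [14, Chapter 6].
- A closed semialgebraic set is a finite disjoint union of semialgebraic $C^1$ manifolds, called strata, such that each limiting normal at a point is orthogonal to the stratum through that point. This is the projection formula of [3], applied to the indicator of the set.

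**6.2. LEMMA.** *Let $Z_i\subset\mathbb R^d$ be closed members of one semialgebraic family. Let $K$ be a compact cube of full dimension in a subspace $M\neq\{0\}$, and suppose that $\operatorname{dist}(q,Z_i)\to0$ for each $q\in K$. Then, for large $i$, there are semialgebraic mappings $\sigma_i:K\to Z_i$ and nonempty sets $O_i\subset K$, open in $M$, such that $\sigma_i$ is $C^1$ on $O_i$ and $\sup_{O_i}\|\nabla\sigma_i-\mathrm{id}_M\|\to0$.*

*Proof.* Distance functions are $1$-lipschitzian, so $\delta_i=\sup_K\operatorname{dist}(\cdot,Z_i)\to0$. Choose a nearest point $\sigma_i(q)$, semialgebraically in $q$ and in the parameter of the family.

On each segment of $K$ parallel to an edge, each coordinate of $\sigma_i(q)-q$ is bounded by $\delta_i$ and is piecewise monotone. The number of pieces is bounded independently of $i$ and of the segment. By Fubini's theorem,

$$\int_K\|\nabla\sigma_i-\mathrm{id}_M\|=O(\delta_i).$$

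Since $\sigma_i$ is $C^1$ on an open set of full measure, the conclusion follows. ∎

*Proof of Proposition 6.1.* Clearly (i) implies (ii).

(ii) ⇒ (iii). Suppose that (iii) fails. There are $a_i=(x_i,y_i)\to\bar a$ in $X$ and $r_i\to0$ such that $X\cap B(a_i,r_i)$ contains no ball of radius $r_i/i$. Put $t_i=r_i/\sqrt i$ and $X_i=(X-a_i)/t_i$. Any fixed ball is contained in only finitely many $X_i$.

Take $L=[-1,1]^m$, $e=(1,\dots,1)$ and

$$\Sigma_i=(\Sigma(y_i+t_iL)-x_i)/t_i=\{z\mid(z,e)\in X_i\}.$$

Since $\Sigma_i\times(e+F_+)\subset X_i$, we have $\operatorname{dist}(z,E\setminus\Sigma_i)\to0$ for every $z$. As $0\in\Sigma_i$, we may pass to a subsequence along which $\operatorname{dist}(\cdot,\Sigma_i)$ converges locally uniformly. Let $Z$ be the zero set of the limit.

The set $Z$ has empty interior. Otherwise Lemma 6.2 applies to the boundaries of the $\Sigma_i$, with $M=E$. By the inverse function theorem these boundaries would have interior points, which is impossible for semialgebraic sets.

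Take $N,D,U$ from Definition 2.1 and write $\Gamma=\Gamma_{D,U,1}$. After rescaling, $U\subset\Gamma^N(\Sigma_i)$ for large $i$. We show by induction on $k$ that every cluster point $z$ of a sequence $z_i\in\Gamma^k(\Sigma_i)$ belongs to $Z$. This is clear for $k=0$. For $k\ge1$, along a subsequence, $z_i\to z$ and

$$z_i+s_i(w+U)\subset\Gamma^{k-1}(\Sigma_i),\qquad s_i\to s,$$

with $w$ fixed. Hence $z+s(w+U)\subset Z$, which forces $s=0$ and $z\in Z$. For $k=N$ we get $U\subset Z$, a contradiction.

(iii) ⇒ (i). Put $\hat C=C\times F$ and let $M$ be its linear span. We have $T(f)-\hat C=E\times F$. We claim that there are a finite set $\Delta\subset\hat C$ and $\eta>0$ such that, for $a\in X$ near $\bar a$ and small $t$, the set $(X-a)/t$ contains $B(d,\eta)$ for some $d\in\Delta$.

Suppose not. Using a dense sequence in $\hat C$, we find $a_i\to\bar a$ in $X$ and $t_i\to0$ such that the sets $X_i=(X-a_i)/t_i$ satisfy

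$$\operatorname{dist}(d,(E\times F)\setminus X_i)\to0\quad\text{for all }d\in\hat C.$$

By (iii), after passing to a subsequence, all the $X_i$ contain a fixed ball $B(b,c/2)$. Choose $d_1\in T(f)$ with $d_0=b+d_1\in\hat C$. Tangency of $d_1$ gives $\operatorname{dist}(q,X_i)\to0$ for $q\in B(d_0,c/2)$.

The convex set $\hat C\cap B(d_0,c/2)$ contains a cube $K$ of full dimension in $M$. So Lemma 6.2 applies to $K$ and the boundaries of the $X_i$. Shrinking $O_i$, we may suppose that $a_i+t_i\sigma_i(O_i)$ lies in one stratum of $X$.

Choose $q_i\in O_i$ and a unit limiting normal $\xi_i$ to $X$ at $a_i+t_i\sigma_i(q_i)$. It is orthogonal to $\nabla\sigma_i(q_i)M$. A cluster point of $(\xi_i)$ is therefore a unit vector orthogonal to $M$ and nonpositive on $T(f)$. This contradicts $T(f)-\hat C=E\times F$ and proves the claim.

Given $L$, choose $\lambda\in\,]0,1]$ with $\lambda l\in L$ for all $(w,l)\in\Delta$. Let $D$ be the projection of $\Delta$ on $E$, and let $U=B(0,\lambda\eta/2)$. For $(x,y)\in X$ near $\bar a$ and small $t$, the claim applied to $\lambda t$ gives $w\in D$ with

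$$x+tU+\lambda t(w+U)\subset\Sigma(y+tL).$$

This is accessibility with $N=1$.

For the final assertions, apply Proposition 4.1. In one direction take for $C$ the projection of $\operatorname{dom}g^\uparrow$, which satisfies $\operatorname{dom}f^\uparrow-C=E$ by (H₂). In the other take $C=E$. ∎

## 7. COMPOSITION WITH A STRICTLY DIFFERENTIABLE MAPPING

We return to general spaces. Let $\varphi:G\to E$ satisfy $\varphi(0)=\bar x$ and be strictly differentiable at $0$ in the sense of [15, Definition 4.2]. This means that, for a continuous linear mapping $A$ and each $w\in G$,

$$t^{-1}[\varphi(z+tw')-\varphi(z)]\to Aw\quad\text{as }t\downarrow0,\ z\to0,\ w'\to w.$$

Such a mapping is continuous at $0$. We deduce the chain rule from the sum rule by Rockafellar's device [11] of adding the indicator of the graph.

**7.1. PROPOSITION.** *Suppose that $f$ is accessible along $A(G)$ at $\bar x$.*

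(i) *$(f\circ\varphi)^\uparrow(w)\le f^\uparrow(Aw)$ for all $w\in G$.*

(ii) *Suppose also that, for every neighbourhood $V$ of zero in $G$ and every $L$,*
$$\{v-Aw\mid w\in V,\ f^\uparrow(v)\le l\text{ for some }l\in L\}$$
*is a neighbourhood of zero in $E$. Then $\partial(f\circ\varphi)\subset\partial f\circ A$.*

*Proof.* Let $g$ be the indicator of $\{(\varphi(z),z)\mid z\in G\}$. Strict differentiability gives $((Aw,w),0)\in T(g)$ for all $w$. So $g$ is $A(G)$-admissible, and $f_G$ is accessible along $\operatorname{dom}g^\uparrow$. By continuity of $\varphi$ at $0$,

$$((v,w),l)\in T(f_G+g)\quad\Longrightarrow\quad(w,l)\in T(f\circ\varphi).\tag{7}$$

Assertion (i) follows from (7) and Proposition 3.2(i).

The hypothesis of (ii) gives (H₂) for $f_G,g$. Let $R\in\partial(f\circ\varphi)$. By (7), the mapping $(v,w)\mapsto Rw$ belongs to $\partial(f_G+g)$. Hence $Rw=Sv+S'(v,w)$ with $S\in\partial f$ and $S'\in\partial g$. The mapping $S'$ is $\le0$ on the subspace $\{(Aw,w)\mid w\in G\}$, so it vanishes there. Taking $v=Aw$ gives $R=S\circ A$. ∎

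*Remark.* If $f^\square$ is finite and continuous at a point of $A(G)$, both hypotheses hold, by the argument in the remark after Proposition 3.2. Thus [15, Proposition 4.4(ii)] is a special case.
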